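\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcounter{step}
\newenvironment{steps}{\begin{list}{\arabic{step}.}{\usecounter{step}
  \setlength{\parsep}{0pt}\setlength{\itemsep}{1pt}}}{\end{list}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\pmo}{\{-1,+1\}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\shrink}{shrink}

\title{Quantum DNF Learnability via the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Jackson, Tamon and Yamakami
  that DNF formulae of size $s$ are PAC learnable to error $\epsilon$
  under the uniform distribution with
  $\tilde{O}(s^3/\epsilon+s^2/\epsilon^2)$ quantum membership queries.
  The proof combines Fourier sampling with the convergence argument for
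  the Perceptron. It gives a polynomial-time learner that makes
  $O((s/\epsilon)^2\log(s/\epsilon\delta))$ nonadaptive queries and fails
  with probability at most $\delta$. We also recover their lower bound in
  the stronger form $\Omega(s)$, for formulae on $n$ variables with
  $s\le 2^n$, $\epsilon\le 1/4$ and constant $\delta<1$.
\end{abstract}

\section{Introduction}

This note gives a simple proof that DNF formulae can be learned
efficiently under the uniform distribution with few quantum membership
queries. Jackson, Tamon and Yamakami \cite{jty02} obtained the bound
$\tilde{O}(s^3/\epsilon+s^2/\epsilon^2)$ for formulae with $s$ terms and
error $\epsilon$. Our aim is to reach this bound with as little machinery
as possible. Beyond the basics of quantum circuits, we use only Parseval's
identity and the inequalities of Cauchy--Schwarz and Hoeffding.

The learner of \cite{jty02} is a version of Jackson's Harmonic Sieve
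\cite{j97}. Its outer algorithm is a smooth booster, which repeatedly
reweights the target. Its inner algorithm splits the weights into bits and
finds a correlated parity by the quantum Goldreich--Levin method of Adcock
and Cleve \cite{ac02}. This takes amplitude amplification, a simulated
equivalence oracle, and new queries in every round.

Kalai, Samorodnitsky and Teng \cite{kst09} showed that a single list of
the large Fourier coefficients of a DNF is enough to learn it. The
simplest earlier proof that we know is Feldman's \cite{f12}. He maintains
a hypothesis with values in $[-1,1]$ and estimates its spectrum with the
Kushilevitz--Mansour (KM) algorithm \cite{km93}. As long as some
coefficient differs from that of the target, he corrects it and clips the
result to $[-1,1]$. Kanade, Rocchetto and Severini \cite{krs18} obtained a
quantum learner for product distributions by supplying the list through
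Fourier sampling, with a larger polynomial bound than that of
\cite{jty02}.

We also query the target $f$ only to make such a list. After that we run
the Perceptron update
\[
        H \leftarrow H+f-\sign(H)
\]
on estimated Fourier coefficients, moving each coefficient slightly toward
zero to absorb the estimation error. The point of this update is that
$\sign(H)$ is a \emph{Boolean} function, so the plain Fourier sampler that
handles $f$ handles every hypothesis too. The Fourier search for
real-valued functions, done by KM in \cite{f12} and bit by bit in
\cite{jty02}, drops out. There is no reweighting, clipping or stopping
test, and the analysis consists of the two familiar Perceptron
inequalities. The resulting query bound is $\tilde{O}(s^2/\epsilon^2)$.
That bound would also follow by feeding Lemma~\ref{lem:sketch} below to
Feldman's algorithm; our contribution is the simpler proof.

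The ingredients have a long history. The convergence argument is
Novikoff's \cite{n62}. Moving estimates toward zero so that they are
dominated by the true values is Donoho's soft thresholding \cite{d95}, and
doing so after each gradient step is the truncated gradient method of
Langford, Li and Zhang \cite{llz09}. The algorithm closest to ours is the
agnostic decision tree learner of Gopalan, Kalai and Klivans \cite{gkk08},
on which \cite{kst09} builds. It takes subgradient steps in Fourier space,
found with KM, and shrinks coefficients in order to project onto an
$\ell_1$ ball. Gheorghiu's recent agnostic DNF learner \cite{g27} also
compares the size of a repeatedly reconstructed score with its correlation
to a DNF. It addresses a harder problem, and its bound is superpolynomial
when $\epsilon=1/s$.

Finally, \cite{jty02} proves a lower bound of $\Omega(s\log n/n)$ queries
for formulae on $n$ variables, using an error-correcting code and a rank
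argument. We derive $\Omega(s)$, for $s\le 2^n$, $\epsilon\le 1/4$ and
constant success probability, from the counting method of Farhi,
Goldstone, Gutmann and Sipser \cite{fggs99}.

\section{Preliminaries}

Boolean functions map $\cube$ to $\pmo$, with $+1$ meaning true, and
$\sign(0)=+1$. A DNF of \emph{size} $s\ge 1$ is an OR of at most $s$
terms, each an AND of literals. A \emph{PAC learner} receives $n$, $s$,
$\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and an oracle for such a formula
$f$. With probability at least $1-\delta$ it must output a Boolean
function $h$ satisfying $\Pr[h\ne f]<\epsilon$. Probabilities and
expectations over $\cube$ are always uniform.

The \emph{quantum membership oracle} $QMQ_f$ maps $|x,b\rangle$ to
$|x,bf(x)\rangle$, where $b\in\pmo$.\footnote{The oracle in \cite{jty02}
may leave data in a work space, and its inverse is available. Two such
calls simulate one of ours: compute, copy the answer, and uncompute.}
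With the last qubit in the state $(|{+1}\rangle-|{-1}\rangle)/\sqrt2$,
one query maps $|x\rangle$ to $f(x)|x\rangle$.

For $a\in\cube$ let $\chi_a(x)=(-1)^{a\cdot x}$. A real function $g$ on
$\cube$ equals $\sum_a\hat g(a)\chi_a$, where $\hat g(a)=\E[g\chi_a]$.
We write $\|g\|^2=\E[g^2]$. Parseval's identity states that
$\E[gg']=\sum_a\hat g(a)\widehat{g'}(a)$. A \emph{$\theta$-sketch} of $g$
is a vector $v$ with $|v(a)-\hat g(a)|\le\theta$ for every $a$. Vectors
are stored as lists of their nonzero entries.

Hoeffding's inequality states that the average of $m$ independent random
variables in $[-1,1]$ exceeds its expectation by $\lambda>0$ or more with
probability at most $e^{-m\lambda^2/2}$. The same bound holds for the
lower tail.

\section{A shrinking Perceptron algorithm}

The outer algorithm is shown in Figure~\ref{fig:perceptron}. It uses the
operation
\[
        \shrink(y)=\sign(y)\max\{|y|-2\theta,\,0\}.
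\]
Since $\shrink(0)=0$, line~\ref{line:update} needs to be carried out only
for those $a$ that occur in one of the three lists.

\begin{figure}[ht]
\begin{tabbing}
{\bf Output:} \= \kill
{\bf Input:}  \> Parameter $\theta=1/K$, for a positive integer $K$ \\
              \> A sketch $u$ of the target $f$ \\
              \> A procedure {\tt Sketch} for Boolean functions \\
{\bf Output:} \> Hypothesis $h$
\end{tabbing}
\begin{steps}
\item $T\leftarrow 1/\theta^2$, \ $H_1\equiv 0$
\item {\bf for} $t=1,\ldots,T$ {\bf do}
\item \quad $h_t\equiv\sign(H_t)$
\item \quad $v_t\leftarrow\mathtt{Sketch}(h_t)$
\item \quad $\hat H_{t+1}(a)\leftarrow
        \shrink\bigl(\hat H_t(a)+u(a)-v_t(a)\bigr)$, for all $a$
        \label{line:update}
\item {\bf end for}
\item {\bf return} $h\equiv\sign(h_1+\cdots+h_T)$
\end{steps}
\hrule
\caption{The {\tt ShrinkPerceptron} algorithm.}
\label{fig:perceptron}
\end{figure}

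The analysis uses the standard fact that a DNF is a threshold of parities
with large margin \cite{j97,f12}, which we reprove in the first step.

\begin{lemma}\label{lem:perceptron}
Let $f$ be a DNF of size $s$. If $u$ is a $\theta$-sketch of $f$ and each
$v_t$ is a $\theta$-sketch of $h_t$, then $\Pr[h\ne f]\le 6(2s+1)\theta$.
\end{lemma}

\begin{proof}
Let $C_1,C_2,\ldots$ be the terms of $f$ as $\{0,1\}$-valued functions,
and put $p=2\sum_i C_i-1$ and $W=2s+1$. Then $fp\ge 1$ everywhere. A term
is a product of factors $(1\pm(-1)^{x_j})/2$, hence an average of signed
parities. Therefore $\|p\|\le\sum_a|\hat p(a)|\le W$.

Let $G_t=H_t+f-h_t$ be the exact update. The argument of $\shrink$ in
line~\ref{line:update} is within $2\theta$ of $\hat G_t(a)$, so for
every $a$,
\begin{equation}\label{eq:shrink}
        |\hat H_{t+1}(a)|\le|\hat G_t(a)|
        \qquad\text{and}\qquad
        |\hat H_{t+1}(a)-\hat G_t(a)|\le 4\theta .
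\end{equation}

\emph{The norm grows slowly.} We have $H_t(f-h_t)=H_tf-|H_t|\le 0$
everywhere. By Parseval and the first half of (\ref{eq:shrink}),
\begin{equation}\label{eq:norm}
        \|H_{t+1}\|^2\le\|G_t\|^2\le\|H_t\|^2+\|f-h_t\|^2\le\|H_t\|^2+4 .
\end{equation}

\emph{Errors increase the correlation with $p$.} Let
$e_t=\Pr[h_t\ne f]$. The product $p(f-h_t)$ equals $2fp\ge 2$ where $h_t$
is wrong, and is $0$ elsewhere. By Parseval and the second half of
(\ref{eq:shrink}),
\begin{equation}\label{eq:corr}
        \E[pH_{t+1}]\ge\E[pG_t]-4\theta W\ge\E[pH_t]+2e_t-4\theta W .
\end{equation}

Sum (\ref{eq:norm}) and (\ref{eq:corr}) over $t$ and apply
Cauchy--Schwarz:
\[
        2\sum_{t=1}^T e_t-4\theta WT\le\E[pH_{T+1}]
        \le\|p\|\,\|H_{T+1}\|\le 2W\sqrt T=2\theta WT .
\]
Thus the average of the $e_t$ is at most $3W\theta$. Wherever $h$ is
wrong, at least half of the $h_t$ are wrong, so $\Pr[h\ne f]\le 6W\theta$.
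\end{proof}

\section{A quantum sketching algorithm}

The inner algorithm, shown in Figure~\ref{fig:sketch}, locates large
coefficients by Fourier sampling \cite{bv97,bj99} and then estimates them
from random examples. This procedure is standard (see, for instance,
\cite{adep24}); we include its analysis for completeness.

\begin{figure}[ht]
\begin{tabbing}
{\bf Output:} \= \kill
{\bf Input:}  \> Sample size $m$ \\
              \> Oracle $QMQ_g$ for a Boolean function $g$ \\
{\bf Output:} \> A vector $v$ with at most $m$ nonzero entries
\end{tabbing}
\begin{steps}
\item Repeat $m$ times: prepare $2^{-n/2}\sum_x g(x)|x\rangle$ with one
      query, apply a Hadamard gate to each qubit, and measure.
      Let $L$ be the set of outcomes.
\item Query $g$ at $m$ independent uniform points $x^1,\ldots,x^m$.
\item {\bf return} $v$, where
      $v(a)=\frac1m\sum_{i}g(x^i)\chi_a(x^i)$ for $a\in L$,
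      and $v(a)=0$ otherwise.
\end{steps}
\hrule
\caption{The {\tt Sketch} algorithm, which makes $2m$ nonadaptive queries.}
\label{fig:sketch}
\end{figure}

\begin{lemma}\label{lem:sketch}
If $m\ge 1/\theta^2$, then $v$ is a $\theta$-sketch of $g$ except with
probability at most $3me^{-m\theta^2/2}$.
\end{lemma}

\begin{proof}
The measured state is $\sum_a\hat g(a)|a\rangle$, so each measurement
gives $a$ with probability $\hat g(a)^2$. By Parseval, at most
$1/\theta^2\le m$ indices have $|\hat g(a)|>\theta$. Each of them is
missing from $L$ with probability at most $e^{-m\theta^2}$. Given $L$,
each of the at most $m$ estimates is off by more than $\theta$ with
probability at most $2e^{-m\theta^2/2}$, by Hoeffding. If none of these
events occurs, $v$ is a $\theta$-sketch.
\end{proof}

\section{A quantum DNF learning algorithm}

We now put the two algorithms together.

\begin{theorem}\label{thm:main}
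There is a quantum PAC learner for DNF formulae of size $s$ under the
uniform distribution that makes
\[
        O\!\left(\frac{s^2}{\epsilon^2}\log\frac{s}{\epsilon\delta}\right)
\]
nonadaptive quantum membership queries. It runs in time polynomial in $n$,
$s$, $1/\epsilon$ and $\log(1/\delta)$, and outputs a classical circuit.
\end{theorem}

\begin{proof}
Set $K=\lceil 7(2s+1)/\epsilon\rceil$, $\theta=1/K$,
$\ell=\lceil 4\ln(12K^4/\delta)\rceil$ and $m=K^2\ell$. Compute
$u=\mathtt{Sketch}(f)$ and run {\tt ShrinkPerceptron}. The learner knows
each $h_t$ and implements $QMQ_{h_t}$ itself, so $f$ is queried only $2m$
times.

Lemma~\ref{lem:sketch} applies to each of the $K^2+1$ calls to
{\tt Sketch}, whatever the earlier calls returned. The probability that
some call fails is at most
\[
        6K^4\ell e^{-\ell/2}\le 12K^4e^{-\ell/4}\le\delta .
\]
If none fails, Lemma~\ref{lem:perceptron} gives
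$\Pr[h\ne f]\le 6\epsilon/7<\epsilon$.

For the running time, note that $H_t$ has at most $tm$ nonzero
coefficients. Each is an integer multiple of $1/m$ of magnitude at most
$2t$. This list gives a polynomial-size classical circuit for $h_t$, and
running that circuit reversibly implements $QMQ_{h_t}$.
\end{proof}

The query bound is within the $\tilde{O}(s^3/\epsilon+s^2/\epsilon^2)$ of
\cite{jty02} for all $s$ and $\epsilon$. We claim no improvement in
running time: for constant $\delta$, the implementation above uses
$\tilde{O}(n(s/\epsilon)^8)$ gates.

The Harmonic Sieve outputs a single threshold of parities. To get a
hypothesis of that form, return the $h_t$ that does best on $m$ further
uniform examples. The proof of Lemma~\ref{lem:perceptron} shows that some
$h_t$ has error at most $3W\theta$. By Hoeffding, the chosen one has error
at most $3W\theta+2\theta<\epsilon$, except with an additional probability
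of at most $2Te^{-\ell/2}\le\delta$.

\section{Lower bounds}

We turn to the number of queries that any learner needs. We assume
$s\le 2^n$, as the construction in \cite{jty02} implicitly does. At
$s=2^n$ the class already contains every Boolean function.

\begin{theorem}\label{thm:lower}
Let $s\le 2^n$, $\epsilon\le 1/4$ and $\delta<1$. If a quantum PAC learner
for DNF formulae of size $s$ on $n$ variables under the uniform
distribution makes at most $q$ queries, then
\[
        q\ln 16\ \ge\ \frac{s}{32}-\ln\frac{1}{1-\delta}.
\]
For constant $\delta$ this gives $q=\Omega(s)$, and in particular
$q=\Omega(s\log n/n)$ when $s\ge n/\log n$.
\end{theorem}

\begin{proof}
We follow the counting argument of \cite{fggs99}. Let
$k=\lfloor\log_2 s\rfloor$ and $N=2^k>s/2$. For $z\in\pmo^N$, let $f_z$ be
the function of the first $k$ variables whose truth table is $z$. It is a
DNF with at most $N\le s$ terms. Choose $z$ uniformly at random.

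Defer all measurements to the end. The entries of $QMQ_{f_z}$ are affine
in $z$, so, as in \cite{bbcmw01}, the final state has the form
\[
        \psi_z=\sum_{S\subseteq\{1,\ldots,N\},\ |S|\le q}
               w_S\prod_{i\in S}z_i
\]
for vectors $w_S$ that do not depend on $z$. Averaging $\|\psi_z\|_2^2=1$
over $z$ gives $\sum_S\|w_S\|_2^2=1$. The number $D$ of summands satisfies
\[
        D\le\sum_{S\subseteq\{1,\ldots,N\}}16^{q-|S|}
        =16^q(17/16)^N\le 16^qe^{N/16}.
\]
Let $\Pi_h$ project onto the outcomes on which the learner returns $h$.
By Cauchy--Schwarz, the probability of returning $h$ on target $f_z$ is
\[
        \|\Pi_h\psi_z\|_2^2\le D\pi_h,
        \qquad\text{where }\ \pi_h=\sum_S\|\Pi_hw_S\|_2^2 .
\]
The numbers $\pi_h$ do not depend on $z$, and their sum is at most $1$.

For fixed $h$ we have $\E_x[hf_z]=\frac1N\sum_i c_iz_i$, where
$c_i\in[-1,1]$ is the mean of $h$ on the $i$th setting of the first $k$
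variables. Error below $1/4$ requires this correlation to exceed $1/2$.
By Hoeffding, that happens for at most an $e^{-N/8}$ fraction of the $z$.
Averaging the learner's success probability over $z$ therefore gives
\[
        1-\delta\le\sum_h D\pi_h\,e^{-N/8}\le 16^qe^{-N/16}
        \le 16^qe^{-s/32},
\]
and the theorem follows by taking logarithms.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ac02}
M.~Adcock and R.~Cleve.
A quantum Goldreich--Levin theorem with cryptographic applications.
In \emph{STACS}, 2002.

\bibitem{adep24}
S.~Arunachalam, A.~Dutt, F.~Escudero Guti\'errez and C.~Palazuelos.
Learning low-degree quantum objects. arXiv:2405.10933, 2024.

\bibitem{bbcmw01}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de~Wolf.
Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4), 2001.

\bibitem{bv97}
E.~Bernstein and U.~Vazirani.
Quantum complexity theory. \emph{SIAM J. Comput.}, 26(5), 1997.

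\bibitem{bj99}
N.~H. Bshouty and J.~C. Jackson.
Learning DNF over the uniform distribution using a quantum example oracle.
\emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem{d95}
D.~L. Donoho.
De-noising by soft-thresholding.
\emph{IEEE Trans. Inform. Theory}, 41(3), 1995.

\bibitem{fggs99}
E.~Farhi, J.~Goldstone, S.~Gutmann and M.~Sipser.
How many functions can be distinguished with $k$ quantum queries?
arXiv:quant-ph/9901012, 1999.

\bibitem{f12}
V.~Feldman.
Learning DNF expressions from Fourier spectrum.
In \emph{COLT}, 2012. arXiv:1203.0594.

\bibitem{g27}
A.~Gheorghiu.
Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

\bibitem{gkk08}
P.~Gopalan, A.~T. Kalai and A.~R. Klivans.
Agnostically learning decision trees. In \emph{STOC}, 2008.

\bibitem{j97}
J.~C. Jackson.
An efficient membership-query algorithm for learning DNF with respect to
the uniform distribution. \emph{J. Comput. Syst. Sci.}, 55(3), 1997.

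\bibitem{jty02}
J.~C. Jackson, C.~Tamon and T.~Yamakami.
Quantum DNF learnability revisited. arXiv:quant-ph/0202066, 2002.

\bibitem{kst09}
A.~T. Kalai, A.~Samorodnitsky and S.-H. Teng.
Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem{krs18}
V.~Kanade, A.~Rocchetto and S.~Severini.
Learning DNFs under product distributions via $\mu$-biased quantum Fourier
sampling. arXiv:1802.05690, 2018.

\bibitem{km93}
E.~Kushilevitz and Y.~Mansour.
Learning decision trees using the Fourier spectrum.
\emph{SIAM J. Comput.}, 22(6), 1993.

\bibitem{llz09}
J.~Langford, L.~Li and T.~Zhang.
Sparse online learning via truncated gradient.
\emph{J. Mach. Learn. Res.}, 10, 2009.

\bibitem{n62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\end{thebibliography}

\end{document}
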